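\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prob}{Question}
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Trigonometric and Walsh chaos sums]{Asymptotically sharp constants for trigonometric and Walsh chaos sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Following Karagulyan, we bound the Orlicz norm of a real cosine sum by that of the Walsh sum with the same coefficients. If every frequency has exactly $d$ nonzero binary digits, the least constant valid for all Young functions lies between $(1-Cd^{-1/7})2^{d-1}$ and $2^{d-1}$, and it equals $2^{d-1}$ when $d=2^a3^b$. The lower bound comes from a product of $d$ linear forms, which shows that Visser's inequality for homogeneous polynomials on the cube is asymptotically sharp as $d\to\infty$ through all integers. For frequencies with at most $d$ nonzero digits the least constant is $(\frac12+o(1))(1+\sqrt2)^d$. For a fixed Young function the constants are bounded in $d$ if and only if the Orlicz space is $L^2$, so two questions of Karagulyan have negative answers. The same results hold for maximal partial sums.
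\end{abstract}

\maketitle

\section{Introduction}

Bounded random variables $\phi_1,\phi_2,\ldots$ form a multiplicative system if every nonempty finite product of distinct members has mean zero. The notion goes back to Alexits \cite{Alex}. The Rademacher functions $r_k$ are one example. Another is $\Re(cz_k)$, where $c\in\mathbb C$ is fixed and
\[
z_k(x)=e^{2\pi i2^{k-1}x},\qquad x\in(0,1),\quad k=1,2,\ldots,
\]
since a signed sum of distinct powers of two never vanishes. Karagulyan showed that the Rademacher system is extremal in the following sense.

\begin{OldTheorem}[\cite{Kar}, Corollary 1.1]\label{A}
If $\phi_1,\ldots,\phi_N$ is a real multiplicative system with $|\phi_k|\le1$, and $G:\R^N\to\R_+$ is convex in each variable, then $\E\,G(\phi_1,\ldots,\phi_N)\le\E\,G(r_1,\ldots,r_N)$.
\end{OldTheorem}

The last section of \cite{Kar} uses this to compare trigonometric and Walsh sums. For $n=\sum_{k\in A}2^{k-1}$ put $w_n=\prod_{k\in A}r_k$ and $\rho(n)=\#A$. Given a finitely supported real sequence $b=(b_n)_{n\ge1}$, write
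\[
T_b(x)=\sum_nb_n\cos2\pi nx,\qquad W_b(x)=\sum_nb_nw_n(x).
\]
Let $T_b^*$ and $W_b^*$ be the maxima of the moduli of the partial sums over $n\le m$. A Young function is a convex $\Phi:\R_+\to\R_+$ such that $\Phi(t)/t$ tends to $0$ at zero and to $\infty$ at infinity, and $\|\cdot\|_\Phi$ is the Luxemburg norm of $L_\Phi(0,1)$. Denote by $H_d(\Phi)$ and $H_d^*(\Phi)$ the least constants in
\begin{equation}\label{main}
\|T_b\|_\Phi\le H_d(\Phi)\|W_b\|_\Phi,\qquad
\|T_b^*\|_\Phi\le H_d^*(\Phi)\|W_b^*\|_\Phi
\end{equation}
for sequences supported on $\{\rho(n)=d\}$. Define $K_d(\Phi)$ and $K_d^*(\Phi)$ in the same way for sequences supported on $\{1\le\rho(n)\le d\}$. The suprema over all Young functions are denoted by $H_d,H_d^*,K_d,K_d^*$.

Corollary 3.1 of \cite{Kar} states such inequalities with the constant $2^{d-1}$, and the two questions that follow it ask for constants independent of $d$. Our main result is that for the chaos of order $d$ the constant $2^{d-1}$ cannot be lowered even by a fixed factor when $d$ is large. The letters $C,c$ stand for positive constants, absolute unless otherwise stated.

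\begin{theorem}\label{T1}
For every $d\ge1$, both $H_d$ and $H_d^*$ lie between $(1-Cd^{-1/7})2^{d-1}$ and $2^{d-1}$. If $d=2^a3^b$ with integers $a,b\ge0$, then $H_d=H_d^*=2^{d-1}$.
\end{theorem}

The lower bound leads to a classical extremal problem. For a polynomial $P$ in $N$ variables let $\|P\|$ be the maximum of $|P|$ on $[-1,1]^N$, and let $\T$ be the unit circle.

\begin{OldTheorem}[Visser \cite{Vis}]\label{B}
If $P$ is a real homogeneous polynomial of degree $d$ in $N$ variables, then $|P(z)|\le2^{d-1}\|P\|$ for all $z\in\T^N$.
\end{OldTheorem}

Let $V_d$ be the least constant that can replace $2^{d-1}$ here for all $N$. Visser in fact bounded the leading form of an arbitrary real polynomial, and in that version Chebyshev polynomials give equality. They are not homogeneous, so they do not determine $V_d$. The equality $V_d=2^{d-1}$ is known for $d=2^a$, by iteration of $t_1^2-t_2^2$ (see \cite{MST,Cam}). Products of these examples give $V_d\ge2^{d-\rho(d)}$, which can miss Visser's bound by a factor of order $d$. Mu\~noz-Fern\'andez and Rodr\'iguez-Vidanes \cite{MR} recently found the exponential rate of growth in $d$ for each fixed $N$. We know of no earlier bound $V_d\ge c\,2^d$ valid for all $d$.

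\begin{theorem}\label{T2}
For every $d\ge1$ there are a nonzero product $P$ of $d$ real linear forms in $N=\lceil d^{4/7}\rceil+2$ variables and a point $z\in\T^N$ such that
\[
|P(z)|\ge(1-Cd^{-1/7})\,2^{d-1}\|P\|.
\]
In particular $V_d/2^{d-1}\to1$. Moreover, $V_d=2^{d-1}$ whenever $d=2^a3^b$.
\end{theorem}

When chaoses of lower order are admitted, the rate of growth changes. Put $\kappa=1+\sqrt2$.

\begin{theorem}\label{T3}
Both $K_d$ and $K_d^*$ are at most $\frac12(\kappa^d+\kappa^{-d})$, and both are $(\frac12+o(1))\kappa^d$ as $d\to\infty$.
\end{theorem}

\begin{remark}
Corollary 3.1 of \cite{Kar} is formulated for $\rho(n)\le d$ and for the functions $\cos2\pi n(x+x_n)$. In that generality it needs correction, and we do not use it. By Theorem \ref{T3} the constant $2^{d-1}$ is too small for $\rho(n)\le d$, even if all $x_n=0$. Already $K_3\ge11/2$, by Lemma \ref{real} applied to $4t^3-3t$ at $e^{2\pi i/3}$. If the shifts $x_n$ are arbitrary, no constant serves all $\Phi$ even for $d=2$. Indeed, for a Hadamard matrix $(\epsilon_{jk})$ of order $M$ we have $|\sum\epsilon_{jk}r_jr_{M+k}|\le M^{3/2}$, while suitable $x_n\in\{0,1/(2n)\}$ make the cosine sum equal to $M^2$ at $x=0$. Now take $\Phi(t)=t^p$ with $p$ large.
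\end{remark}

\begin{remark}\label{R2}
The base $\kappa$ is familiar from the estimate $|Q(z)|\le\kappa^d\|Q\|$, $z\in\T^N$, for complex polynomials of degree at most $d$ (see \cite{Kli,CNS}). Let $\Gamma_d$ be the least constant in this estimate valid for all $N$. Casta\~no-Mar\'in, N\'u\~nez-Alarc\'on and Santos \cite{CNS} proved that $\liminf\Gamma_d/\kappa^d\ge0.847$, and left the existence and value of the limit open. Lemma \ref{two}, on which the lower bound in Theorem \ref{T3} rests, shows that the limit is $1$ and that two variables suffice.
\end{remark}

\begin{remark}
Theorem \ref{T2} carries over to every infinite-dimensional real Banach space $E$. Let $c(d,E)$ be the supremum of $|P(x+iy)|$ over real $d$-homogeneous polynomials of norm one on $E$ and vectors with $\max_\theta\|x\cos\theta+y\sin\theta\|\le1$. It is known that $c(d,E)\le2^{d-1}$ \cite{MST} and $c(d,E)^{1/d}\to2$ \cite[Corollary 3.4]{MR}. Dvoretzky's theorem gives $x,y$ with $1\le\|x\cos\theta+y\sin\theta\|\le1+\varepsilon$ for all $\theta$. By the Hahn--Banach theorem, any $z\in\T^N$ is then the image of $x+iy$ under a real linear contraction $E\to\ell_\infty^N$. Hence $c(d,E)\ge V_d$, and $c(d,E)/2^{d-1}\to1$.
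\end{remark}

Our last result concerns a fixed Young function.

\begin{theorem}\label{T4}
Let $\Phi$ be a Young function. If $L_\Phi(0,1)=L^2(0,1)$ with equivalent norms, then the four sequences $H_d(\Phi)$, $H_d^*(\Phi)$, $K_d(\Phi)$, $K_d^*(\Phi)$ are bounded. Otherwise all four are unbounded.
\end{theorem}

Thus the inequalities proposed in Questions 1 and 2 of \cite{Kar} fail in every Orlicz space other than $L^2$, even without shifts. For $K_d(\Phi)$ with $\Phi(t)=t^p$ this is essentially the non-equivalence of the two systems in $L^p$, proved by Young \cite{You} and quantified by Wojtaszczyk \cite{Woj}; see \cite{HW,San} for rearranged systems. What Theorem \ref{T4} adds is the case of general $\Phi$, where the maximal operators need not be bounded.

\section{Proof of Theorem \ref{T2}}

We regard a point of the cube as a bounded function on the circle. The linear forms will be the values of a smoothed conjugate function at $d$ equally spaced points. Their product is controlled by the geometric mean of the conjugate function, except that each zero near the real axis may contribute a factor up to $2$. The smoothing is chosen so that each such zero also lowers the geometric mean, and the second effect outweighs the first.

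Write $\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f$. The first lemma uses the method of superharmonic majorants, known from the work of Pichorides, Cole and Ess\'en on conjugate functions (see \cite{Ess}).

\begin{lemma}\label{L1}
Let $F$ be a polynomial with $F(0)=0$ and $|\Re F|<1$ on the closed unit disc. Put $F(e^{i\beta})=X(\beta)+iY(\beta)$ and suppose that $Y\not\equiv0$. Then
\begin{equation}\label{D}
\langle\log|2Y|\rangle\le-\langle D\rangle,\quad\text{where}\quad
D=\frac12\log\left(1+\frac{(1-X^2-Y^2)_+^2}{4Y^2}\right).
\end{equation}
\end{lemma}

\begin{proof}
For $w=x+iy$ in the strip $|x|<1$ consider the continuous function
\[
U(w)=\tfrac12\log\big(4y^2+(1-|w|^2)_+^2\big).
\]
Since $|1-w^2|^2=4y^2+(1-|w|^2)^2$, we have $U(w)\le\log|1-w^2|$, with equality for $|w|\le1$. The right side is harmonic in the strip, so $U$ has the local supermean property at points with $|w|\le1$. At the remaining points $y\ne0$ and $U=\log|2y|$ is locally concave. Hence $U$ is superharmonic, and so is $U\circ F$. It follows that $\langle\log|2Y|+D\rangle=\langle U(X+iY)\rangle\le U(0)=0$.
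\end{proof}

\begin{lemma}\label{L2}
Let $Y\not\equiv0$ be a real trigonometric polynomial of degree $m$ with only odd frequencies. Modulo $\pi$, it has $m$ complex zeros $\beta_1,\ldots,\beta_m$, counted with multiplicity, and at least one is real. If $s_l=d|\Im\beta_l|$, then
\[
\sum_{j=0}^{d-1}\log|2Y(\pi j/d)|\le d\,\langle\log|2Y|\rangle+\sum_{l=1}^m\log(1+e^{-2s_l}).
\]
\end{lemma}

\begin{proof}
A real zero exists because $Y(\beta+\pi)=-Y(\beta)$. We can write
\[
2e^{im\beta}Y(\beta)=a\prod_{l=1}^m(e^{2i\beta}-u_l),\qquad u_l=e^{2i\beta_l}\neq 0.
\]
By Jensen's formula, $\langle\log|2Y|\rangle=\log|a|+\sum_l\log\max(1,|u_l|)$. It remains to note that
\[
\prod_{j=0}^{d-1}|e^{2\pi ij/d}-u_l|=|1-u_l^d|\le\max(1,|u_l|)^d(1+e^{-2s_l}).\qedhere
\]
\end{proof}

We turn to the construction. We may assume $d$ large, since for bounded $d$ the inequality of Theorem \ref{T2} is trivial with a large $C$. Set
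\[
\delta=d^{-1/7},\qquad n=\lceil d^{4/7}\rceil,\qquad L=d^{-6/7},\qquad N=n+2.
\]
Then
\begin{equation}\label{par}
dL=1/\delta,\qquad\text{and}\qquad d/n^2,\quad n/d,\quad nL,\quad dnL^2\quad\text{are all }O(\delta).
\end{equation}
We use two kernels. The first is Fej\'er's nonnegative polynomial \cite{Fej}
\[
J(\beta)=1+2\sum_{k=1}^nj_k\cos k\beta,\qquad j_1=\cos\frac\pi{n+2}.
\]
The second is the probability density $S(\beta)=n/(\pi\cosh n\beta)$ on $\R$, whose Fourier transform at $k$ is $1/\cosh(\pi k/2n)$. Since $S'/S=-n\tanh n\beta$ and $\tanh$ is bounded on the strip $|\Im\xi|\le1$,
\begin{equation}\label{har}
|S(\beta+\xi)|\le(1+Cn|\xi|)S(\beta),\qquad\beta\in\R,\quad\xi\in\mathbb C,\quad|\xi|\le1/n.
\end{equation}

Let $\alpha_\nu=2\pi\nu/N$. For $t\in[-1,1]^N$ put $a_k=\frac1N\sum_{\nu=1}^Nt_\nu e^{-ik\alpha_\nu}$ and define
\[
G(\zeta)=2\sum_kj_ka_k\zeta^k,\qquad
F(\zeta)=\int_\R G(e^{-1/d-is}\zeta)S(s)\,ds=2\sum_k\lambda_ka_k\zeta^k.
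\]
Here and in \eqref{Y} the index $k$ runs over the odd integers in $[1,n]$, and $\lambda_k=j_ke^{-k/d}/\cosh(\pi k/2n)$. We have
\[
\Re G(e^{i\beta})=\frac1N\sum_{\nu=1}^Nt_\nu\,\frac{J(\beta-\alpha_\nu)-J(\beta+\pi-\alpha_\nu)}2 .
\]
As $N>n$, the mean of $J(\beta-\alpha_\nu)$ over $\nu$ equals $1$ for every $\beta$. So $|\Re G|\le1$ on $\T$, and since $G(0)=0$ the inequality is strict inside the disc. Thus $F(0)=0$ and $|\Re F|<1$ on the closed disc. Write $F(e^{i\beta})=X(\beta)+iY(\beta)$. Then
\begin{equation}\label{Y}
Y(\beta)=Y_t(\beta)=\frac2N\sum_{\nu=1}^Nt_\nu\sum_k\lambda_k\sin k(\beta-\alpha_\nu)
\end{equation}
is a real linear form in $t$ for each real $\beta$. Our polynomial is
\begin{equation}\label{P}
P(t)=\prod_{j=0}^{d-1}2Y_t(\pi j/d).
\end{equation}

The next lemma measures the effect of the zeros of $Y$ on the function $D$ in \eqref{D}. Put $\psi(u)=\frac12\log(1+u^{-2})$.

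\begin{lemma}\label{L3}
Let $d$ be sufficiently large and $t\in[-1,1]^N$. Let $\beta\in\R$ with $Y(\beta)\ne0$, and let $\xi_1,\ldots,\xi_k$ be the zeros of $Y(\beta+\xi)$ in the complex disc $|\xi|\le L$, counted with multiplicity. Then
\[
D(\beta)\ge(1-C\delta)\sum_{l=1}^k\psi(d|\xi_l|).
\]
\end{lemma}

\begin{proof}
For real $s$ let $g(s)=G(e^{-1/d+is})$. The functions $h=1\pm G$ have positive real part in the disc, so $|h'(\zeta)|\le2\Re h(\zeta)/(1-|\zeta|^2)$ by the Schwarz--Pick lemma. Therefore, for both signs,
\[
|g'|\le\frac{1\pm\Re g}{\sinh(1/d)}\le d(1\pm\Re g).
\]
Also $|g'|\le n$, by Szeg\H o's inequality $\max_\T|G'|\le n\max_\T|\Re G|$ for polynomials of degree at most $n$ \cite{Sze}. We have $X=(\Re g)*S$ and, by analytic continuation,
\[
Y'(\beta+\xi)=\int_\R\Im g'(s)\,S(\beta+\xi-s)\,ds,\qquad|\xi|\le1/n.
\]
Put $v=\min\{d(1-|X(\beta)|),n\}>0$. The three bounds for $|g'|$ and \eqref{har} give
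\begin{equation}\label{der}
|Y'(\beta+\xi)|\le(1+Cn|\xi|)\,v,\qquad|\xi|\le1/n.
\end{equation}

If $k=0$, there is nothing to prove. Let $k\ge1$. Integrating \eqref{der} from $\xi_1$ to $0$, we get
\begin{equation}\label{one}
|Y(\beta)|\le(1+C\delta)\,v|\xi_1|.
\end{equation}
In particular $Y(\beta)^2\le CvnL^2\le C\delta v/d$ by \eqref{par}. Since $|X(\beta)|\le1-v/d$ and $v/d\le C\delta$, it follows that
\begin{equation}\label{gap}
1-X(\beta)^2-Y(\beta)^2\ge(1-C\delta)\,\frac{2v}d.
\end{equation}
If $k=1$, then \eqref{one}, \eqref{gap} and the concavity of the logarithm give
\[
D(\beta)\ge\frac12\log\left(1+\frac{1-C\delta}{d^2|\xi_1|^2}\right)\ge(1-C\delta)\psi(d|\xi_1|).
\]

Let $k\ge2$. By \eqref{der} and $Y(\beta+\xi_1)=0$, we have $|Y(\beta+\xi)|\le Cv/n$ on the circle $|\xi|=1/n$. On this circle $|\xi-\xi_l|\ge1/(2n)$, because $4nL\le1$ for large $d$. The maximum principle for $Y(\beta+\xi)/\prod_l(\xi-\xi_l)$ yields
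\[
|Y(\beta)|\le\frac{Cv}n\prod_{l=1}^k2n|\xi_l|.
\]
Moreover, $|\xi_l|e^{\psi(d|\xi_l|)}=(|\xi_l|^2+d^{-2})^{1/2}\le2L$. Hence \eqref{gap} implies
\[
e^{D(\beta)}\ge\frac v{2d|Y(\beta)|}
\ge\frac{cn}{d}(4nL)^{-k}\prod_{l=1}^ke^{\psi(d|\xi_l|)}
\ge\frac c{16\,dnL^2}\prod_{l=1}^ke^{\psi(d|\xi_l|)}.
\]
By \eqref{par}, the factor before the last product exceeds $1$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take $P$ from \eqref{P} and $z=(e^{i\alpha_\nu})_{\nu=1}^N$. Since $n=N-2$, only $k=1$ survives in \eqref{Y} when $t=z$, and $Y_z(\beta)=-i\lambda_1e^{i\beta}$. As $\lambda_1=e^{-1/d}(1-O(n^{-2}))$, we obtain
\begin{equation}\label{val}
|P(z)|=(2\lambda_1)^d\ge2^de^{-1-C\delta}.
\end{equation}

Now let $t\in[-1,1]^N$ with $Y\not\equiv0$, and let $s_1,\ldots,s_m$, $m\le n$, be as in Lemma \ref{L2}. Both $D$ and the zero set of $Y$ are $\pi$-periodic. Integrating Lemma \ref{L3} over $[0,\pi]$ gives
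\[
d\langle D\rangle\ge\sum_{l=1}^mI(s_l),\qquad
I(s)=\frac{1-C\delta}{2\pi}\int_{u^2+s^2\le\delta^{-2}}\log\left(1+\frac1{u^2+s^2}\right)du\ge0.
\]
By Lemmas \ref{L1} and \ref{L2},
\begin{equation}\label{sum}
\log|P(t)|\le\sum_{l=1}^m\big(\log(1+e^{-2s_l})-I(s_l)\big).
\end{equation}
The terms with $s_l>\log d$ contribute at most $n/d^2\le\delta$. Let $0\le s\le\log d$. The integral in $I(s)$, extended over all of $\R$, equals $2\pi(\sqrt{s^2+1}-s)$, and the omitted part lies in $|u|\ge1/(2\delta)$. Thus
\[
I(s)\ge\sqrt{s^2+1}-s-C\delta\ge\frac1{1+2s}-C\delta.
\]
The continuous function $(1+x)\log(1+e^{-x})$ is less than $(1+x)e^{-x}\le1$ for $x\ge0$ and tends to zero at infinity. So its supremum is less than $1$, and for large $d$
\[
\log(1+e^{-2s})-I(s)\le-\frac c{1+2\log d}+C\delta<0.
\]
Finally, at least one $s_l$ is zero, and its term in \eqref{sum} is at most $\log2-1+C\delta$. We conclude that $\|P\|\le2e^{-1+C\delta}$. Together with \eqref{val} this proves the first assertion, and Theorem \ref{B} then gives $V_d/2^{d-1}\to1$.

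For the last assertion we first check that
\begin{equation}\label{comp}
V_{dm}\ge V_dV_m^d.
\end{equation}
Let $P$ and $Q$ be real homogeneous polynomials of norm one and of degrees $d$ and $m$. Then $P(Q(t^1),Q(t^2),\ldots)$, with disjoint groups of variables $t^\nu$, is homogeneous of degree $dm$ and has norm at most one. Given points $z$ and $\zeta$ of the corresponding tori, choose for $t^\nu$ a unimodular multiple of $\zeta$ with $Q(t^\nu)=|Q(\zeta)|z_\nu$. The value of the composition is $|Q(\zeta)|^dP(z)$, which proves \eqref{comp}.

By \eqref{comp} and Theorem \ref{B}, the set of $d$ with $V_d=2^{d-1}$ is closed under multiplication. It contains $1$, and it contains $2$ because of $t_1^2-t_2^2$ at $(1,i)$. For $d=3$ consider
\[
R(t)=7\sum_{j=1}^3t_j^3-3\sum_{j\ne k}t_j^2t_k+6t_1t_2t_3.
\]
With $\omega=e^{2\pi i/3}$ we have $R(1,\omega,\omega^2)=36$, so it suffices to show that $\|R\|\le9$. By symmetry and homogeneity we may take $t_1=1$. For fixed $t_2+t_3$, the polynomial is then affine in $t_2t_3$. Its extreme values therefore occur where $t_2=t_3$ or where one of $t_2,t_3$ is $\pm1$. The corresponding restrictions are
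\begin{gather*}
R(1,s,s)=7+2(4s^3-3s),\qquad R(1,1,s)=8-6s^2+7s^3,\\
R(1,-1,s)=7s^3-12s.
\end{gather*}
On $[-1,1]$ their ranges are $[5,9]$, $[-5,9]$ and $[-16/\sqrt7,16/\sqrt7]$. Hence $V_3=4$.
\end{proof}

\section{Proof of Theorems \ref{T1} and \ref{T3}}

For the upper bounds we express the cosine sum through multiplicative systems that do not depend on the frequency $n$. The averaging identity \eqref{q1} is the one behind Theorem \ref{B}.

\begin{lemma}\label{up}
We have $H_d,H_d^*\le2^{d-1}$ and $K_d,K_d^*\le\frac12(\kappa^d+\kappa^{-d})$. Also,
\begin{equation}\label{cosh}
|P(z)|\le\tfrac12(\kappa^d+\kappa^{-d})\|P\|
\end{equation}
for every real polynomial $P$ of degree at most $d$ and every $z\in\T^N$.
\end{lemma}

\begin{proof}
If $P$ is real and homogeneous of degree $d$, then $P(\Re(e^{i\theta}z))$ is a trigonometric polynomial in $\theta$ of degree at most $d$. Its coefficients at $e^{\pm id\theta}$ are $2^{-d}P(z)$ and its conjugate. Therefore
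\begin{equation}\label{q1}
\Re P(z)=\frac{2^{d-1}}{2d}\sum_{j=0}^{2d-1}(-1)^jP\big(\Re(e^{i\pi j/d}z)\big).
\end{equation}

For a general real $P$ of degree at most $d$ put
\[
c(\theta)=2^{-1/2}\cos\theta-i\sin\theta,\qquad q(\theta)=P(\Re(c(\theta)z)),\qquad\theta\in\R.
\]
Then $|c(\theta)|\le1$ and $q$ is a real trigonometric polynomial of degree at most $d$. For $\sigma=\log\kappa$ we have $\cosh\sigma=\sqrt2$ and $\sinh\sigma=1$, so $q(i\sigma)=P(z)$. By the Duffin--Schaeffer inequality \cite[Chapter 6]{Boas}, every real trigonometric polynomial of degree at most $d$ satisfies $|q(i\sigma)|\le\cosh(d\sigma)\max_\R|q|$. This gives \eqref{cosh}. By finite-dimensional duality, the functional $q\mapsto\Re q(i\sigma)$ is a finite real combination of evaluations at real points, with total weight at most $\cosh d\sigma$.

In both cases we have an identity
\begin{equation}\label{q2}
\Re P(z)=\sum_j\mu_jP(\Re(c_jz)),\qquad|c_j|\le1,
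\end{equation}
where $\mu_j$ and $c_j$ do not depend on $P$ or $z$, and $\sum|\mu_j|$ is at most the asserted constant. Let $P_m$ be the multi-affine polynomial with $P_m(r_1,r_2,\ldots)=\sum_{n\le m}b_nw_n$. Then $\Re P_m(z_1(x),z_2(x),\ldots)$ is the corresponding partial sum of $T_b$. So \eqref{q2} gives
\[
T_b^*\le\sum_j|\mu_j|\max_m\big|P_m(\Re(c_jz_1),\Re(c_jz_2),\ldots)\big|.
\]
Apply Theorem \ref{A} to the separately convex functions $\Phi(\max_m|P_m|/\lambda)$, $\lambda>0$. It shows that each maximum on the right has Luxemburg norm at most $\|W_b^*\|_\Phi$. The proof for $T_b$ is the same, with the full sum in place of the maximum.
\end{proof}

The next lemma uses the standard device of replacing a variable by an average of many variables (compare \cite[Theorem A]{CNS}). This also controls the partial sums.

\begin{lemma}\label{real}
Let $P$ be a real polynomial in $N$ variables of degree at most $d$, with $P(0)=0$ and $\|P\|\le1$, and let $\zeta\in\T^N$. Then $K_d,K_d^*\ge|\Re P(\zeta)|$. If $P$ is homogeneous of degree $d$, then $H_d,H_d^*\ge|P(\zeta)|$.
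\end{lemma}

\begin{proof}
Replace each variable of $P$ by the mean of its own block of $M$ new variables, expand, and delete the monomials with a repeated variable. This gives a multi-affine polynomial $R$ in $NM$ variables. The moduli of the deleted coefficients sum to $O(1/M)$, with a constant depending on $P$. So do the moduli of the coefficients of the monomials that contain any given variable. In particular $\|R\|\le1+O(1/M)$.

Choose $k_1<\dots<k_{NM}$ and define $b$ by $W_b=R(r_{k_1},\ldots,r_{k_{NM}})$. Let $2^{k-1}\le m<2^k$. The partial sum over $n\le m$ is obtained by replacing all $r_j$, $j\ge k$, by zero and adding some monomials that contain $r_k$. Hence $\|W_b^*\|_\infty\le1+O(1/M)$.

If the gaps $k_{j+1}-k_j$ are large, we can choose the binary digits of $x$ so that each $z_{k_j}(x)$ with $j$ in the $\nu$th block is as close to $\zeta_\nu$ as we wish. Thus we can arrange that $\|T_b\|_\infty\ge|\Re P(\zeta)|-O(1/M)$. Taking $\Phi(t)=t^p$ and letting $p\to\infty$, we see that $K_d$ and $K_d^*$ are at least $\|T_b\|_\infty/\|W_b^*\|_\infty$. Now let $M\to\infty$.

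In the homogeneous case $b$ is supported on $\{\rho(n)=d\}$, and a rotation of $\zeta$ makes $P(\zeta)$ real.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Lemmas \ref{up} and \ref{real}, both constants lie between $V_d$ and $2^{d-1}$. Apply Theorem \ref{T2}.
\end{proof}

\begin{lemma}\label{two}
For every $\varepsilon>0$ and all sufficiently large $d$ there are a complex polynomial $Q$ of degree at most $d$ in two variables and a point $z\in\T^2$ such that
\[
Q(0)=0,\qquad\|Q\|\le1,\qquad|Q(z)|\ge(1-\varepsilon)\kappa^d.
\]
\end{lemma}

\begin{proof}
Fix a polynomial $q$ with $|q|\le1$ on the unit disc, $q(\pm1)=0$ and $|q(1/(i\kappa))|>1-\varepsilon$. To obtain one, start from
\[
\frac{(1+a)(1-u^2)}{2(1-au^2)},
\]
with $a<1$ close to $1$. This function is bounded by $1$ on the disc. Replace $(1-au^2)^{-1}$ by a long Taylor polynomial and normalize. The implied constants below may depend on $q$.

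Let $\gamma=d^{-2/3}$, let $A$ be the set of integers in $[d/3,2d/3]$, and put
\[
G(\zeta_1,\zeta_2)=\frac{q(1/\zeta_2)}{\#A}\sum_{k\in A}e^{-ik\gamma}\zeta_1^k\zeta_2^{d-k}.
\]
For large $d$ this is a polynomial of degree at most $d$. Hence
\[
Q_0(t_1,t_2)=\sum_{e_1,e_2=\pm1}G(\zeta_1^{e_1},\zeta_2^{e_2}),\qquad t_j=\frac{\zeta_j+\zeta_j^{-1}}2,
\]
defines a polynomial of degree at most $d$ in $t_1,t_2$.

On the real square we have $\zeta_j=e^{i\theta_j}$, and each of the four terms has modulus at most $|q(e^{-ie_2\theta_2})|\le1$. Call a term resonant if the distance from $e_1\theta_1-e_2\theta_2-\gamma$ to $2\pi\Z$ is less than $\gamma/2$. Summing the geometric progression shows that a nonresonant term is $O(1/(d\gamma))=o(1)$.

The terms $(e_1,e_2)$ and $(-e_1,-e_2)$ cannot both be resonant, as one sees by adding the two conditions. If two terms that differ in one sign are resonant, subtraction shows that $\theta_1$ or $\theta_2$ is within $\gamma/2$ of $\pi\Z$. In either case $\theta_2$ is within $2\gamma$ of $\pi\Z$, and all four terms are $O(\gamma)$ because $q(\pm1)=0$. Therefore $\|Q_0\|\le1+o(1)$. At $\theta_1=\theta_2=\pi/2$ no term is resonant, so $Q_0(0)=o(1)$.

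Now take $\zeta_2=i\kappa$ and $\zeta_1=ie^{\tau+i\gamma}$, where $\sinh\tau=\cos\gamma$. The corresponding point $z=(i\sinh(\tau+i\gamma),i)$ lies in $\T^2$, since $|\sinh(\tau+i\gamma)|^2=\sinh^2\tau+\sin^2\gamma=1$. We have $e^\tau=\kappa(1+O(\gamma^2))$ and $d\gamma^2\to0$, so
\[
|G(\zeta_1,\zeta_2)|=(1+o(1))\,|q(1/(i\kappa))|\,\kappa^d.
\]
The other three terms are $O(\kappa^{2d/3})$. Thus $Q_0-Q_0(0)$, divided by its norm, has the required properties for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The upper bound is in Lemma \ref{up}. Take $Q$ and $z$ from Lemma \ref{two}, and multiply $Q$ by a unimodular constant so that $Q(z)>0$. Write $Q=P_1+iP_2$ with real polynomials $P_1,P_2$. They vanish at the origin and have norm at most one. By \eqref{cosh},
\[
\Re P_1(z)=Q(z)+\Im P_2(z)\ge(\tfrac12-\varepsilon)\kappa^d-\tfrac12\kappa^{-d}.
\]
Lemma \ref{real} completes the proof.
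\end{proof}

\section{A fixed Young function}

In this section constants may depend on $\Phi$. For $0<s\le1$ let
\[
\Lambda(s)=\|\mathbf 1_{(0,s)}\|_\Phi=1/\Phi^{-1}(1/s).
\]
Then $\Lambda$ is nondecreasing and $\Lambda(s)/s$ is nonincreasing. The bound $\Lambda(s)\le Cs^{1/p}$ gives $\Phi(t)\le Ct^p$ for large $t$, and hence $\|f\|_\Phi\le C\|f\|_p$. Likewise, $c\sqrt s\le\Lambda(s)\le C\sqrt s$ implies $L_\Phi=L^2$. We test \eqref{main} on sets that have additive structure for one system and none for the other. Related comparisons appear in \cite{HW,San}.

\begin{proof}[Proof of Theorem \ref{T4}]
If $L_\Phi=L^2$, the assertion follows from Parseval's identity and the Carleson--Hunt inequality $\|T_b^*\|_2\le C\|T_b\|_2$ \cite{Hunt}.

Conversely, suppose that one of the four sequences is bounded. Then $\|T_b\|_\Phi\le C\|W_b^*\|_\Phi$ for all $d$ and all $b$ supported on $\{\rho(n)=d\}$. Given real numbers $a_n$, $0\le n<2^d$, place $a_n$ at the frequency
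\[
(2^d-1)(n+1)=2^dn+(2^d-1-n).
\]
This frequency increases with $n$ and has exactly $d$ nonzero digits. Its Walsh function is obtained from $w_n$ by replacing each $r_k$ by $r_kr_{d+k}$ and multiplying by $r_1\cdots r_d$. So the Walsh maximal function keeps its distribution. Since $x\mapsto(2^d-1)x$ preserves measure modulo $1$, we obtain
\begin{equation}\label{all}
\|f_a\|_\Phi\le C\|W_a^*\|_\Phi,\qquad f_a(x)=\sum_{n\ge0}a_n\cos2\pi(n+1)x,
\end{equation}
for every finitely supported real $a$, where now $W_a=\sum_{n\ge0}a_nw_n$. We apply \eqref{all} three times. We use the standard bounds $\|D_l\|_1\le\rho(l)$ and $|D_l(x)|\le\min(l,2/x)$ for the kernels $D_l=\sum_{n<l}w_n$ (see \cite{SWS}).

\emph{Step 1: $\Lambda(s)\le Cs^{1/4}$.} Take
\[
W_a=\Re\prod_{k=1}^m\frac{(1-ir_{2k-1})(1+ir_{2k})}2.
\]
Then $|W_a|\le1$, and so $W_a^*\le2m$. At $x=1/3$ the values $z_k(x)$ alternate between $\omega=e^{2\pi i/3}$ and $\bar\omega$. Since $|1\mp i\omega|^2=2\pm\sqrt3$,
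\[
\sum_na_n\omega^n=\frac12\Big(1+\frac{\sqrt3}2\Big)^m+\frac12\Big(1-\frac{\sqrt3}2\Big)^m.
\]
Thus $|f_a(1/3)|\ge\frac14(3/2)^m$. The degree of $f_a$ is at most $4^m$, so by Bernstein's inequality $|f_a|\ge\frac12\|f_a\|_\infty$ on a set of measure at least $c4^{-m}$. From \eqref{all} we get $\Lambda(4^{-m})\le Cm(2/3)^m\le C4^{-m/4}$, as claimed. Sj\"olin's inequality $\|W_a^*\|_4\le C\|W_a\|_4$ \cite{Sjo} now turns \eqref{all} into
\begin{equation}\label{four}
\|f_a\|_\Phi\le C\|W_a\|_4\quad\text{for all }a.
\end{equation}

\emph{Step 2: $\Lambda(s)\le C\sqrt s$.} Let $M=2^m$, and let $a$ be the indicator of the arithmetic progression
\[
n_k=\sum_{j=1}^M(2M)^{j-1}(M-j+k),\qquad k=1,\ldots,M.
\]
The binary digit of $n_k$ of weight $M(2M)^{j-1}$ equals $1$ exactly when $k\ge j$. So the digit vectors of the $n_k$ are linearly independent over $\mathbb F_2$. Hence the $w_{n_k}$ are independent random signs, and $\|W_a\|_4\le C\sqrt M$.

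On the other hand, $|f_a|\le M$ and $\|f_a\|_2^2=M/2$. Counting the solutions of $k_1+k_2=k_3+k_4$ gives $\|f_a\|_4^4\ge cM^3$. For any $\eta>0$ we therefore have
\[
cM^3\le\eta^2M^3/2+M^4\,|\{|f_a|>\eta M\}|.
\]
With $\eta$ small, this shows that $|f_a|\ge cM$ on a set of measure at least $c/M$. By \eqref{four}, $M\Lambda(1/M)\le C\sqrt M$.

\emph{Step 3: $\Lambda(s)\ge c\sqrt s$.} Again let $M=2^m$. Enumerate $\mathbb F_2^m$ as $u_1,\ldots,u_M$, and let $a$ be the indicator of the $M$ numbers
\[
n(v)=\sum_{j=1}^M[u_j\cdot v]\,4^j,\qquad v\in\mathbb F_2^m,
\]
where $[u\cdot v]\in\{0,1\}$ is the scalar product modulo $2$. Suppose that $n(v_1)+n(v_2)=n(v_3)+n(v_4)$. Comparing digits in base $4$ gives
\[
(-1)^{u\cdot v_1}+(-1)^{u\cdot v_2}=(-1)^{u\cdot v_3}+(-1)^{u\cdot v_4}\quad\text{for all }u,
\]
so $\{v_1,v_2\}=\{v_3,v_4\}$ by linear independence of characters. Thus $\|f_a\|_4^4\le2M^2$. Since $\|f_a\|_2^2=M/2$, H\"older's inequality gives $\|f_a\|_\Phi\ge c\|f_a\|_1\ge c\sqrt M$.

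The numbers $n(v)$ form a group under digitwise addition $\oplus$ modulo $2$. Choose a basis $e_1<\dots<e_m$ of this group in which the leading digit of each element is absent from the others. The map $\sum\epsilon_j2^{j-1}\mapsto\bigoplus\epsilon_je_j$ is then increasing, and the $w_{e_j}$ are independent. So $W_a^*$ has the distribution of $\max_{l\le M}|D_l(x)|\le\min(M,2/x)$. By \eqref{all}, for every integer $h\ge1$,
\[
c\sqrt M\le\sum_{k=0}^m2^k\Lambda(2^{-k})\le hM\Lambda(1/M)+C2^{-h/2}\sqrt M.
\]
Here we used the monotonicity of $\Lambda(s)/s$ for $k>m-h$ and Step 2 for $k\le m-h$. Fixing $h$ large gives $\Lambda(1/M)\ge c/\sqrt M$.

Steps 2 and 3 show that $L_\Phi=L^2$.
\end{proof}

Two problems are not settled by our results.

\begin{prob}
Is $V_d=2^{d-1}$ for every $d$? This would give $H_d=H_d^*=2^{d-1}$ for every $d$. The first degree not covered by Theorem \ref{T2} is $d=5$.
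\end{prob}

\begin{prob}
For $\Phi(t)=t^p$ with a fixed $p\ne2$, $1<p<\infty$, what are the upper limits of $H_d(\Phi)^{1/d}$ and $K_d(\Phi)^{1/d}$?
\end{prob}

\end{document}
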